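\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pool}{pool}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{The Price of Convexifying Deep Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convexified convolutional neural networks accommodate average pooling but not max pooling. We ask how far a deep network can move from the first toward the second before convexification becomes intractable. For log-sum-exp pooling with inverse temperature $\beta$ on windows of size $P$, call $s=1+\min\{\beta,\log P\}$ the sharpness. We show that a unit-norm network with $L$ such layers can run the sum-check protocol, and thereby compute every parity on $\Omega(s^L)$ bits. Every linearly parametrized relaxation and every statistical query algorithm therefore has cost $\exp(\Omega(s^L))$. For max pooling, nearly the same bound holds for all algorithms, even on data separable with a constant margin, if learning parity with noise takes nearly exponential time. A convex program over random features has matching size. Thus, at fixed depth, norm and accuracy, size polynomial in $P$ is possible exactly when $s=O((\log P)^{1/L})$. With max-pooling windows of size two, $S$ input patches and depth $\log_2S$, the cost is at least $\exp(S^{c/\log\log S})$.
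\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) alternate two operations. Convolution applies the same filters at many positions, and pooling summarizes the responses of each filter over a window of positions. Zhang, Liang and Wainwright~\cite{ZLW} showed how to replace the nonconvex training of a two-layer CNN by a convex program. Their convexified CNN (CCNN) is linear in a parameter matrix, and its risk approaches that of the best CNN with bounded weights and a smooth activation.

Their analysis stops at two places: (i) it covers average pooling, which commutes with the linear parametrization, but not max pooling, and (ii) it covers one convolutional layer, with deeper networks trained greedily and without a guarantee. Both restrictions might look technical. Max pooling is convex and $1$-Lipschitz. Moreover, fully-connected networks with suitably smooth activations can be learned by a kernel method in polynomial time whenever the depth and the norms are bounded~\cite{ZLJ}.

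In this paper, we ask \emph{how much pooling can be convexified}. We work with log-sum-exp pooling, which moves from the average to the maximum as its inverse temperature $\beta$ goes from $0$ to $\infty$. A layer with windows of size $P$ has \emph{sharpness} $s=1+\min\{\beta,\log P\}$. The answer is that sharpness multiplies across layers. At fixed depth $L$, norm and accuracy, and under a mild condition on the first layer, the smallest relaxation that competes with all CNNs has size
\[
\exp\big(\Theta(s_1s_2\cdots s_L)\big).
\]
Average pooling therefore costs a constant, one max-pooling layer costs a polynomial in $P$, and two already cost $P^{\Theta(\log P)}$.

Our main contribution is the lower bound. It cannot be deduced from statistical capacity: halfspaces in dimension $D$ need about $D$ examples, yet have a convex formulation with only $D$ parameters. We instead exhibit exponentially many networks that are uncorrelated under a single input distribution. The idea is to read a CNN as an interactive proof. Pooling over positions chooses the message of a prover, and averaging over filters tosses the coins of a verifier. Neither operation needs large weights. The resulting bound also applies to all statistical query algorithms, so gradient-based and layer-wise training in that model do not escape it. Under the usual assumption on learning parity with noise (LPN), we obtain a lower bound for arbitrary algorithms. We know of no earlier superpolynomial lower bound for CNNs whose depth, norms and accuracy are all constant.

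Section~\ref{sec:setup} defines the networks and the learning methods. Section~\ref{sec:lower} develops the lower bound, starting with the simple case of two layers. Section~\ref{sec:upper} gives a convex relaxation of matching size. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendices.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. For a matrix $A$, the norm $\|A\|_1$ is the sum of the absolute values of its entries. For $a,v\in\{0,1\}^D$, the parity $\chi_a(v)\in\{0,1\}$ is $\sum_ia_iv_i \bmod 2$. For a power of two $q$, we let $\F_q$ be the field of size $q$ and $\Tr:\F_q\to\F_2$ its trace. Logarithms are natural unless a base is shown.

\section{Background and problem set-up}\label{sec:setup}

This section describes the class of networks and then the methods whose cost we measure.

\subsection{Convolutional networks with pooling}

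For $0<\beta<\infty$, log-sum-exp pooling~\cite{BPL} is the map
\[
\pool_\beta(t_1,\dots,t_P):=\frac1\beta\log\Big(\frac1P\sum_{p=1}^Pe^{\beta t_p}\Big).
\]
Its limits $\pool_0$ and $\pool_\infty$ are the average and the maximum. A network with $L$ convolutional layers is formed as follows.
\begin{itemize}
\item Layer $\ell$ has a finite set of \emph{patches} and a finite set of \emph{windows}. Each window consists of $P_\ell$ patches, and windows may overlap.
\item A patch $p$ of the first layer carries a vector $z^1_p(x)$ in the Euclidean unit ball of $\R^d$. A patch of layer $\ell\ge2$ is a tuple $(p(1),\dots,p(k))$ of windows of layer $\ell-1$. Its vector $z^\ell_p(x)$ lists the responses of all filters of layer $\ell-1$ on these $k$ windows.
\item The \emph{response} of filter $j$ of layer $\ell$ on a window $u$ is
\[
h^\ell_j(x,u):=\pool_{\beta_\ell}\Big(\sigma\big(\ip{w^\ell_j}{z^\ell_p(x)}+b^\ell_j\big):p\in u\Big).
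\]
\item The output is $f(x):=\sum_{j,u}\alpha_{j,u}h^L_j(x,u)$, where $u$ ranges over the $U$ windows of layer $L$.
\end{itemize}
The activation $\sigma$ is $1$-Lipschitz with $|\sigma(0)|\le1$. For a fixed architecture and $B\ge1$, the class $\cF(B)$ consists of the networks, with any number of filters, that satisfy
\[
\|w^1_j\|_2^2+(b^1_j)^2\le B^2,\qquad \|w^\ell_j\|_1+|b^\ell_j|\le B\quad(\ell\ge2),\qquad \|\alpha\|_1\le B .
\]
The first layer is Euclidean as in~\cite{ZLW}, and the upper layers have $\ell_1$ constraints as in~\cite{ZLJ}. We define
\[
s_\ell:=1+\min\{\beta_\ell,\log P_\ell\}\qquad\text{and}\qquad\Lambda:=s_1s_2\cdots s_L .
\]

Our lower bounds use the \emph{tree architecture}. Its input is a list of $S=P_1\cdots P_L$ disjoint patches indexed by $[P_L]\times\dots\times[P_1]$. It has $k=1$, and layer $\ell$ pools over the coordinate in $[P_\ell]$, so that $U=1$.

\subsection{Learning methods}

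A \emph{linear method of size $N$} returns a predictor from a linear space of functions of dimension at most $N$. The space may depend on random bits and on the training inputs, but not on their labels. The predictor may be chosen from it in any way. This covers every relaxation that is linear in $N$ parameters, whatever its regularizer. A kernel method on $n$ examples has size $n$. The CCNN algorithm of~\cite{ZLW} on $n$ inputs with $S$ patches has size at most $nS^2$, for any kernel.

A \emph{statistical query algorithm}~\cite{Kearns} adaptively submits functions $\varphi(x,y)\in[-1,1]$ and receives $\E[\varphi(X,Y)]$ up to an adversarial error $\tau$, called the tolerance. Such an algorithm may learn its features from the labels. The model includes backpropagation and layer-wise convex training when they are run on bounded population gradients known to accuracy $\tau$.

Finally, \emph{LPN in dimension $D$} is the task of distinguishing uniform strings in $\{0,1\}^{D+1}$ from samples $(v,\chi_a(v)\oplus e)$. Here $a$ is unknown, $v$ is uniform, and $e$ is an independent bit with mean $1/8$. The best known running time is $2^{O(D/\log D)}$~\cite{BKW}.

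\section{Limits on convexifying pooled CNNs}\label{sec:lower}

We say that a class \emph{computes parities on $D$ bits with error $\eps$} if there are inputs $x(v)$ and networks $f_a$ in the class such that
\begin{equation}\label{eq:parity}
|f_a(x(v))-\chi_a(v)|\le\eps\qquad\text{for all }a,v\in\{0,1\}^D .
\end{equation}
It is essential that the input $x(v)$ does not depend on $a$. Section~\ref{sec:two} shows how two layers achieve this, Section~\ref{sec:many} explains what changes at greater depth, and Section~\ref{sec:results} states the results.

\subsection{Two layers: polynomial interpolation}\label{sec:two}

Take max pooling and the identity activation. Cut $a,v\in\F_q^{m^2}$ into $m$ blocks of length $m$. Let $a(t)$ and $v(t)$ be the $\F_q^m$-valued polynomials of degree less than $m$ that take these blocks as values at fixed points $t_1,\dots,t_m$. The polynomial $g^*(t):=\ip{a(t)}{v(t)}$ has degree at most $2m-2$, and $\ip av=\sum_ig^*(t_i)$. Call a polynomial $g$ of degree at most $2m-2$ a \emph{candidate} if $\Tr\sum_ig(t_i)=1$.

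The input has one first-layer window for each candidate $g$. Patches are either zero or standard basis vectors $e_{t,b}$, with $t\in\F_q$ and $b\in\F_q^m$. Window $g$ contains $e_{t,b}$ exactly when $\ip b{v(t)}=g(t)$. The network has one filter $e_{t,a(t)}$ for each $t$. Its response on window $g$ is $1$ if $g(t)=g^*(t)$ and $0$ otherwise. The second layer averages these responses and pools, which gives
\[
\max_{\text{candidates }g}\ \frac1q\,\big|\{t:g(t)=g^*(t)\}\big| .
\]
If $\Tr\ip av=1$, then $g^*$ is a candidate and the output is $1$. Otherwise every candidate differs from $g^*$, and the output is less than $2m/q$. Windows of size $P=q^{2m}$ suffice. Taking $q$ of order $m/\eps$, we obtain parities on roughly $(\log P)^2/\log\log P$ bits.

\subsection{Many layers: multiplication codes}\label{sec:many}

Each first-layer filter above checks the value of a shorter inner product, so the step can be repeated. This is the sum-check protocol~\cite{LFKN,AW}. To avoid losing a logarithm in every layer, we need a field of constant size.

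An \emph{$(m,r,\eta)$-code} over $\F_q$ consists of a linear map $E:\F_q^m\to\F_q^r$, a subspace $\cC\subseteq\F_q^r$ and a linear map $\mu:\cC\to\F_q$ with two properties:
\begin{description}
\item[(M1)] For all $a,v$, the coordinatewise product of $E(a)$ and $E(v)$ lies in $\cC$, and $\mu$ maps it to $\ip av$.
\item[(M2)] Distinct elements of $\cC$ agree in at most $\eta r$ coordinates.
\end{description}
Algebraic curves provide such codes with $r=O(m)$ and with $q$ depending only on $\eta$ (Appendix~\ref{app:codes}). The space $\cC$ then has $e^{O(m)}$ elements. A layer of sharpness $s$ can approximately maximize over $e^{\Omega(s)}$ alternatives, so it multiplies the length of the inner product by $m=\Omega(s)$.

\subsection{Theoretical results}\label{sec:results}

In the next two theorems we assume that $\sigma(t)=t$ on $[0,1]$, as holds for the ReLU and the identity. Other activations are treated in a remark below.

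\begin{theorem}\label{thm:main}
For every $L\ge1$ and $\eps\in(0,1/2)$ there are constants $c,C>0$ with the following property. Suppose that $s_1\ge C\log(2\Lambda)$. Then on the tree architecture with some patch dimension $d\le Cs_1$, the class $\cF(1)$ computes parities on $D\ge c\Lambda$ bits with error $\eps$. The networks $f_a$ have no biases, have at most $s_2\cdots s_L$ filters per layer, and differ only in their first layer.
\end{theorem}

The next theorem concerns the more common design with small windows and many layers. All norms are still at most one, so the Lipschitz constant of the network does not grow with the depth.

\begin{theorem}\label{thm:binary}
For every $\eps\in(0,1/2)$ there is $c>0$ such that the following holds for all large $L$. Consider the tree architecture with max pooling, windows of size two and $S=2^L$ patches. For some patch dimension polynomial in $L$, the class $\cF(1)$ computes parities on $D\ge S^{c/\log\log S}$ bits with error $\eps$.
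\end{theorem}

To turn these into lower bounds, draw $a$ uniformly once, and generate examples as $X=x(V)$ and $Y=\chi_a(V)$ with $V$ uniform. The network $f_a$ has absolute loss at most $\eps$, whereas the constant predictor $1/2$ has loss $1/2$. For part (c) below, call a distribution \emph{separable} if some $f\in\cF(1)$ satisfies $f(X)\le1/4$ whenever $Y=0$ and $f(X)\ge3/8$ whenever $Y=1$.

\begin{corollary}\label{cor:lower}
In the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:binary}:
\begin{enumerate}
\item[(a)] Every linear method of size $N\ge1$ has $\E|\widehat f(X)-Y|\ge\frac12-3N2^{-D/3}$, for any sample size.
\item[(b)] Every algorithm making $T$ statistical queries of tolerance $\tau$ has, for some valid oracle,
\[
\E|\widehat f(X)-Y|\ge\tfrac12-T\tau^{-2}2^{-D}-2^{-D/2}.
\]
\item[(c)] Let $\eps=1/16$ and $D\ge3$, and place $U=256D$ copies of the tree side by side. Suppose that some algorithm trains and predicts in time $T$, with expected classification error at most $1/4$ on every separable distribution. Then circuits of size $\mathrm{poly}(T,S)$ solve LPN in dimension $D-1$ with advantage $1/5$.
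\end{enumerate}
\end{corollary}

For example, consider $L\ge2$ max-pooling layers with windows of size $P$. Parts (a) and (b) give the unconditional bound $\exp(\Omega((\log P)^L))$. If LPN requires circuits of size $2^{D^{1-o(1)}}$, then every learner needs time $\exp((\log P)^{L-o(1)})$. In the setting of Theorem~\ref{thm:binary}, a polynomial-time learner would give LPN circuits of size $D^{O(\log\log D)}$.

\paragraph{Proof sketch.} A window is labeled by the codewords that a prover has sent so far, and a filter by the coordinates that a verifier has inspected. Together they specify a claim about an inner product. We prove by induction that the response is near one when the claim is true and near zero when it is false. For a true claim, pooling finds the honest codeword. For a false claim, every admissible codeword is wrong in most coordinates, and the average over filters detects this. The errors of the layers add, so no amplification by large weights is needed. The details are in Appendices~\ref{app:main} and~\ref{app:cor}.

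\paragraph{Remark on activation functions.} With the identity activation, pooling is the only nonlinearity, so it alone causes the hardness. Theorem~\ref{thm:main} also extends to any $\sigma$ with a nonzero derivative at some point, including the nonconstant smooth activations of~\cite{ZLW}. We then allow biases and one extra filter, and replace $\cF(1)$ by $\cF(B)$, with $B,c,C$ depending on $(\sigma,L,\eps)$. See Appendix~\ref{app:ext}.

\paragraph{Remark on Euclidean norms.} For $L=2$ and max pooling, the hard networks have $r$ unit filters followed by the filter $(1/r,\dots,1/r)$. For the ReLU or the identity, multiply the first layer by $r^{-1/2}$ and the second by $r^{1/2}$. The function is unchanged, all patches lie in the unit ball, and both layers have Frobenius norm one. Hence the bound $P^{\Omega(\log P)}$ also holds under weight decay.

\paragraph{Remark on the first layer.} The condition on $s_1$ holds whenever the layers have equal and sufficiently large sharpness. Without it, and with a larger patch dimension, we still obtain $D\ge c\Lambda/\log^{L-1}(2\Lambda)$ for all large $\Lambda$. This is also proved in Appendix~\ref{app:ext}.

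\section{A convex relaxation of optimal size}\label{sec:upper}

We now show that the exponent $\Lambda$ cannot be improved. The CCNN applies a feature map to each patch and then pools. We instead put the pooling inside the features, which keeps the model linear in its parameters. This section allows any architecture and any activation from Section~\ref{sec:setup}.

\subsection{Algorithm}

Given $\eps\in(0,1)$, set
\[
M:=(3B)^L,\qquad\delta:=\frac{\eps}{4LB^LM},\qquad m_\ell:=\lceil s_\ell/\delta^2\rceil .
\]
A \emph{random feature of level $\ell$} is a function $\phi(x,u)$ of an input and a window of layer $\ell$. It is drawn recursively.
\begin{itemize}
\item At level one, draw $(w,b)\sim\mathcal N(0,I_{d+1}/m_1)$. The feature is the response of this filter, clipped to $[-3B,3B]$.
\item At level $\ell\ge2$, draw $m_\ell$ independent \emph{terms} $\psi_t$. For each term, choose a sign and an index $i\in\{0,\dots,k\}$ uniformly. Put $\psi_t(x,p)=\pm1$ if $i=0$. Otherwise put $\psi_t(x,p)=\pm\phi'(x,p(i))$ for a fresh feature $\phi'$ of level $\ell-1$. Then set
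\[
\phi(x,u):=\pool_{\beta_\ell}\Big(\sigma\Big(\frac B{m_\ell}\sum_{t=1}^{m_\ell}\psi_t(x,p)\Big):p\in u\Big).
\]
\end{itemize}

\medskip\noindent\textbf{Algorithm 1 (learning a pooled CCNN).} The input is a sample $\{(x_i,y_i)\}_{i=1}^n$ and a number $N$.
\begin{enumerate}
\item Draw independent features $\phi_1,\dots,\phi_N$ of level $L$. Let $Z(x)\in\R^{U\times N}$ have entries $\phi_t(x,u)$.
\item Solve the convex program
\[
\widehat A\in\arg\min_{A\in\R^{N\times U},\ \|A\|_1\le B}\ \sum_{i=1}^n\Loss\big(\tr(Z(x_i)A);y_i\big).
\]
\item Return $\widehat f(x):=\tr(Z(x)\widehat A)$.
\end{enumerate}

\subsection{Theoretical results}

\begin{theorem}\label{thm:upper}
Let the loss $\Loss(\cdot\,;y)$ be convex and $1$-Lipschitz. There are a constant $C$ depending only on $(L,B,k)$ and a choice of $N\le\exp(C\Lambda/\eps^{2L})$ such that, for every data distribution,
\[
\E\,\Loss(\widehat f(X);Y)\le\inf_{f\in\cF(B)}\E\,\Loss(f(X);Y)+\eps+2BM\sqrt{\frac{2\log(2NU)}{n}} .
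\]
The expectation on the left includes the sample and the features.
\end{theorem}

\paragraph{Proof sketch.} For each filter, we tilt the law of a random feature so that the feature approximates its response. Pooling magnifies sub-Gaussian noise by at most a factor of order $\sqrt{s_\ell}$, so $O(s_\ell)$ terms suffice in layer $\ell$. The tilted law has a density with second moment $e^{O(\Lambda)}$, and importance sampling gives a feasible matrix $A$. See Appendix~\ref{app:upper}.

\paragraph{Remark on optimality.} The number $N$ depends on neither the patch dimension nor the number of filters. On the tree architecture, Algorithm~1 is a linear method of size $N$. Fix $L$, $B$ and a small excess risk, and assume the conditions of Theorem~\ref{thm:main}. Then Corollary~\ref{cor:lower}(a) and Theorem~\ref{thm:upper} show that the least possible size is $\exp(\Theta(\Lambda))$. If all layers share $(\beta,P)$, this size is polynomial in $P$ if and only if
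\[
\min\{\beta,\log P\}=O\big((\log P)^{1/L}\big).
\]

\section{Related work}\label{sec:related}

The closest work is the CCNN~\cite{ZLW} and its fully-connected predecessor~\cite{ZLJ}. Bietti and Mairal~\cite{BM} place deep CNNs with smooth activations in a kernel space, and Misiakiewicz and Mei~\cite{MM} quantify the benefit of pooling for kernel methods. Both use linear pooling. Ergen and Pilanci~\cite{EP} give an exact convex program for one max-pooling layer, whose size is exponential in the patch dimension. Brutzkus and Globerson~\cite{BG} analyze the training of such a layer on a structured distribution. On the statistical side, Ledent et al.~\cite{Ledent} prove norm-based bounds that allow max pooling, and Vardi, Shamir and Srebro~\cite{VSS} show that a factor $\log P$ is needed for one layer. Hardness results for improper learning, such as~\cite{ZLJ,DV,CGKM}, use weights or inputs whose norms grow with the dimension.

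Our construction draws on a second line of work. The sum-check protocol is due to Lund et al.~\cite{LFKN}, and its use for an inner product held by two parties is due to Aaronson and Wigderson~\cite{AW}. Abboud and Rubinstein~\cite{AR} and Chen et al.~\cite{CGLRR} encode such protocols as alternating maxima and averages, to prove hardness of approximation for string problems. Meir~\cite{Meir} observed that multiplication codes can replace polynomials. Ben-Sasson et al.~\cite{BKKMS} and Rubinstein~\cite{Rub} used algebraic curves to remove the logarithmic overhead. We add a realization of the protocol by a unit-norm CNN. Parameter sharing forbids the filters to depend on the messages of the prover, and Theorem~\ref{thm:upper} shows that at fixed depth no construction can do essentially better.

The step from parities to lower bounds is classical for statistical queries~\cite{Kearns,BFJKMR}, and is known for linear methods in several forms~\cite{KMS}. Bundling noisy equations into one example follows Daniely~\cite{Dan}. The upper bound combines Maurey's sampling argument~\cite{Pisier}, the Gaussian tilt of PAC-Bayesian margin bounds~\cite{LS} and random features~\cite{RR}. A related trade-off between rounds and communication appears for online Merlin--Arthur protocols~\cite{KP}.

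\section{Conclusion}\label{sec:conclusion}

We have shown that at fixed depth and accuracy, the cost of convexifying a pooled CNN is exponential in the product of the sharpnesses of its layers. The absence of max pooling from the CCNN framework can be repaired at polynomial cost for one layer, but not for two. The hard inputs are artificial, and the lower bounds make no claim about natural images.

Two gaps remain. Our bounds do not match in their dependence on $\eps$ and $L$. We also do not know whether the factor $\log\log S$ in Theorem~\ref{thm:binary} is necessary, which resembles a question of Rubinstein~\cite[Open Question~2]{Rub} on the communication cost of interactive proofs.

\appendix

\section{Multiplication codes over a fixed field}\label{app:codes}

The following construction is standard (compare~\cite[Theorem~2.4]{Rub}). We include the proof because we need arbitrarily small $\eta$.

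\begin{lemma}\label{lem:codes}
For each $\eta\in(0,1)$ there is a power of two $q\ge4$ such that, for every $m\ge1$, an $(m,r,\eta)$-code over $\F_q$ exists with $r\le qm$.
\end{lemma}

\begin{proof}
Choose a power of two $\omega\ge3+6/\eta$ and put $q=\omega^2$. Garcia and Stichtenoth~\cite{GS} construct, for each $i\ge1$, a function field with constant field $\F_q$, genus at most $\omega^i$, and at least $(\omega-1)\omega^i$ rational places. Take the least $i\ge1$ with $t:=\omega^i\ge m$, so that $t\le\omega m$. Put $r:=(\omega-3)t\le qm$. Since $1+m\le2t$, we can choose distinct rational places $\mathfrak o,\mathfrak p_1,\dots,\mathfrak p_m,\mathfrak q_1,\dots,\mathfrak q_r$.

Let $W_e$ be the space of functions whose only pole is at $\mathfrak o$ and has order at most $e$. The divisor $3t\mathfrak o-\sum_i\mathfrak p_i$ has degree at least $2t$, which is at least twice the genus. By the Riemann--Roch theorem, the functions in $W_{3t}$ that vanish at every $\mathfrak p_i$ have codimension $m$. Hence there is a linear map $a\mapsto\hat a\in W_{3t}$ with $\hat a(\mathfrak p_i)=a_i$ for all $i$.

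Set $E(a):=(\hat a(\mathfrak q_j))_{j\in[r]}$ and $\cC:=\{(F(\mathfrak q_j))_{j\in[r]}:F\in W_{6t}\}$. A nonzero $F\in W_{6t}$ has at most $6t\le\eta r<r$ zeros. This proves (M2), and shows that an element of $\cC$ determines $F$. Define its image under $\mu$ to be $\sum_iF(\mathfrak p_i)$. Since $\hat a\hat v\in W_{6t}$, property (M1) follows.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:binary}}\label{app:main}

Both theorems follow from one simulation lemma.

\begin{lemma}\label{lem:sim}
Let $\sigma(t)=t$ on $[0,1]$, let $\eta\in(0,1)$, and let $q$ be a power of two. Fix $m_1\ge1$ and, for $2\le\ell\le L$, an $(m_\ell,r_\ell,\eta)$-code $(E_\ell,\cC_\ell,\mu_\ell)$ over $\F_q$. Put $Q_1:=q^{m_1}r_2\cdots r_L$ and $Q_\ell:=|\cC_\ell|$ for $\ell\ge2$. Suppose that
\begin{equation}\label{eq:fit}
Q_\ell\le P_\ell\quad\text{and}\quad\log(2Q_\ell)\le\eta\beta_\ell\qquad\text{for all }\ell\in[L].
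\end{equation}
Then on the tree architecture with $d=O(\eta^{-3}\log(2Q_1))$, the class $\cF(1)$ computes parities on $m_1\cdots m_L\log_2q$ bits with error $L\eta$. The networks have no biases, have at most $r_2\cdots r_L$ filters per layer, and differ only in the first layer. All their responses on the inputs $x(v)$ lie in $[0,1]$.
\end{lemma}

The proof is in Appendix~\ref{app:sim}. We may insert \emph{idle layers} into such a network, anywhere above its first layer. The filters of an idle layer copy the responses below, and the input is repeated along the new coordinate of the tree. Pooling equal numbers returns their common value, so the output is unchanged for any window size and any $\beta$.

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $\eta=\eps/L$, take $q$ from Lemma~\ref{lem:codes}, and set
\[
\kappa:=\frac{\eta}{4q\log q},\qquad m_\ell:=\lfloor\kappa(s_\ell-1)\rfloor .
\]
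If $C$ is large, then $m_1\ge1$. Make the layers with $m_\ell=0$ idle, and apply Lemma~\ref{lem:sim} to the others with the codes of Lemma~\ref{lem:codes}. Both conditions in~\eqref{eq:fit} follow from $\log(2Q_\ell)\le\eta(s_\ell-1)$, which we now check.

For a layer $\ell\ge2$ that is not idle, we have $r_\ell\le qm_\ell\le s_\ell$ and $Q_\ell\le q^{r_\ell}$. Hence $\log(2Q_\ell)\le2qm_\ell\log q\le\eta(s_\ell-1)$. For the first layer,
\[
\log(2Q_1)\le m_1\log q+\log(2\Lambda)\le\tfrac\eta2(s_1-1)+s_1/C\le\eta(s_1-1)
\]
when $C$ is large. The bounds on $d$ and on the number of filters follow too.

Finally, $\max\{\lfloor y\rfloor,1\}\ge(y+1)/3$ for $y\ge0$, so $\max\{m_\ell,1\}\ge\kappa s_\ell/3$. Therefore $D\ge(\kappa/3)^L\Lambda$.\qed

\paragraph{Proof of Theorem~\ref{thm:binary}.}
Let $t$ be the largest integer with $4t\log_2(4t/\eps)\le L$, so that $t=\Theta(L/\log L)$. Put $\eta=\eps/t$, and let $q$ be the power of two in $[2/\eta,4/\eta)$.

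Let $E(a)$ list the values on $\F_q$ of the affine function taking the values $a_1,a_2$ at $0,1$. Let $\cC$ consist of the value lists of polynomials of degree at most two, and put $\mu(g)=g(0)+g(1)$. This is a $(2,q,\eta)$-code with $|\cC|=q^3$. Apply Lemma~\ref{lem:sim} with $t$ max-pooling layers, $m_1=1$, a first window of size $q^t$, and other windows of size $q^3$. We obtain parities on at least $2^{t-1}$ bits with error $\eps$, and $d$ is polynomial in $t$.

A max-pooling layer with windows of size $2^i$ equals $i$ layers with windows of size two: the first uses the given filters, and the others copy their inputs. The resulting depth is $(4t-3)\log_2q\le L$. Idle layers bring it to $L$.\qed

\subsection{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

Let $a,v\in\F_q^{m_1\cdots m_L}$. The form $\Tr\ip av$ is bilinear and nondegenerate over $\F_2$. In a pair of dual bases it equals $\chi_a(v)$, so it suffices to approximate $\Tr\ip av$.

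\paragraph{Shortened vectors.} The filters of layer $\ell$ are indexed by $J\in\mathcal J_\ell:=[r_L]\times\dots\times[r_{\ell+1}]$. The set $\mathcal J_L$ contains only the empty tuple. Define $a_J\in\F_q^{m_1\cdots m_\ell}$ recursively, starting from $a_\emptyset=a$. For $\ell\ge2$, cut $a_J$ into blocks of length $m_\ell$ and apply $E_\ell$ to each block. Let $a_{Jj}$ list the $j$-th symbols of the results. Define $v_J$ in the same way. Summing (M1) over the blocks gives
\begin{equation}\label{eq:honest}
g^*_J:=\big(\ip{a_{Jj}}{v_{Jj}}\big)_{j\in[r_\ell]}\in\cC_\ell\qquad\text{and}\qquad\mu_\ell(g^*_J)=\ip{a_J}{v_J}.
\end{equation}

\paragraph{Labels and claims.} For $\ell\ge2$, label the elements of $[P_\ell]$ by elements of $\cC_\ell$. Label the elements of $[P_1]$ by pairs $(J,b)\in\mathcal J_1\times\F_q^{m_1}$. Use each label at least $\lfloor P_\ell/Q_\ell\rfloor\ge P_\ell/(2Q_\ell)$ times. If $t_p$ depends only on the label of $p$, then~\eqref{eq:fit} gives
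\begin{equation}\label{eq:select}
\max_pt_p-\eta\le\pool_{\beta_\ell}(t)\le\max_pt_p .
\end{equation}
A window of layer $\ell$ inherits a tuple of labels $G\in\cC_L\times\dots\times\cC_{\ell+1}$. To each pair $(J,G)$ of the same layer we attach a set $\Gamma(J,G)\subseteq\F_q$. Start with $\Gamma(\emptyset,\emptyset):=\{y:\Tr y=1\}$. For a pair $(J,G)$ of layer $\ell\ge2$, and for $j\in[r_\ell]$ and $g\in\cC_\ell$, put
\[
\Gamma(Jj,Gg):=\begin{cases}\{g_j\}&\text{if }\mu_\ell(g)\in\Gamma(J,G),\\ \emptyset&\text{otherwise.}\end{cases}
\]
These sets depend on neither $a$ nor $v$. Call $(J,G)$ \emph{true} if $\ip{a_J}{v_J}\in\Gamma(J,G)$, and \emph{false} otherwise.

\paragraph{Inputs and networks.} There are $Q_1$ unit vectors $\xi_{J,b}$ with pairwise inner products in $[0,\eta]$, in dimension $O(\eta^{-3}\log(2Q_1))$. To see this, draw $Q_1$ random words of length $\lceil4\eta^{-2}\log(2Q_1)\rceil$ over an alphabet of size $\lceil2/\eta\rceil$. By Hoeffding's inequality, two words agree in more than an $\eta$ fraction of positions with probability at most $(2Q_1)^{-2}$. So for some choice no pair does. Replace each letter by a standard basis vector and normalize.

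In a first-layer window with labels $G$, a patch of $x(v)$ with label $(J,b)$ is
\[
\xi_{J,b}\ \text{ if }\ip b{v_J}\in\Gamma(J,G),\qquad\text{and}\qquad0\ \text{ otherwise.}
\]
This does not involve $a$. In the network $f_a$, first-layer filter $J$ is $\xi_{J,a_J}$. Filter $J$ of layer $\ell\ge2$ averages the responses of the filters $Jj$ over $j\in[r_\ell]$. The output weight is one. Thus $f_a\in\cF(1)$, and $f_a$ does not involve $v$. Every argument of $\sigma$ lies in $[0,1]$, and each response $h^\ell_J(G)$ depends on its window only through $G$.

\paragraph{Induction.} We claim that $h^\ell_J(G)\ge1-\ell\eta$ for true pairs and $h^\ell_J(G)\le\ell\eta$ for false pairs.

For $\ell=1$, the pair is true exactly when the window contains $\xi_{J,a_J}$. In that case the largest inner product with the filter is one. Otherwise it is at most $\eta$. The claim follows from~\eqref{eq:select}.

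For $\ell\ge2$, the layer pools the numbers
\[
t_g=\frac1{r_\ell}\sum_{j=1}^{r_\ell}h^{\ell-1}_{Jj}(Gg),\qquad g\in\cC_\ell .
\]
Suppose that $(J,G)$ is true. By~\eqref{eq:honest}, every pair $(Jj,Gg^*_J)$ is true. Hence $t_{g^*_J}\ge1-(\ell-1)\eta$, and~\eqref{eq:select} gives the claim.

Suppose that $(J,G)$ is false, and fix $g$. If $\mu_\ell(g)\notin\Gamma(J,G)$, then all pairs $(Jj,Gg)$ are false. Otherwise $g\ne g^*_J$ by~\eqref{eq:honest}, and $(Jj,Gg)$ is true only at coordinates where $g$ and $g^*_J$ agree. By (M2), these are at most an $\eta$ fraction of the coordinates. In both cases $t_g\le\eta+(\ell-1)\eta$, and~\eqref{eq:select} gives the claim.

At layer $L$, the only pair is true exactly when $\Tr\ip av=1$. This proves~\eqref{eq:parity} with error $L\eta$.\qed

\subsection{Proofs of the remarks}\label{app:ext}

\paragraph{General activations.} Let $\sigma'(t_0)=\theta\ne0$. Choose $\gamma\in(0,1]$ so small that
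\[
\iota(t):=\frac{\sigma(t_0+\gamma t/\theta)-\sigma(t_0)}{\gamma}
\]
is within $\eps/(2L)$ of $t$ on $[-1,2]$. Apply Theorem~\ref{thm:main} with the identity activation, error $\eps/2$, and inverse temperatures $\gamma\beta_\ell$. The new sharpnesses lie in $[\gamma s_\ell,s_\ell]$, so only the constants change. Now replace the identity by $\iota$. Pooling and averaging are $1$-Lipschitz in the maximum norm. By induction, the responses of layer $\ell$ move by at most $\ell\eps/(2L)$, and all arguments of $\iota$ stay in $[-1,2]$.

We have $\pool_\beta(\sigma(t_0)+\gamma t)=\sigma(t_0)+\gamma\pool_{\gamma\beta}(t)$. So if $h$ is a response of the $\iota$-network, then $\sigma(t_0)+\gamma h$ is a response of a $\sigma$-network with the original $\beta_\ell$. Its first-layer filters are $\gamma w/\theta$ with bias $t_0$. Its upper filters are $w/\theta$ with bias $t_0-\sigma(t_0)/\theta$, since the entries of each $w$ sum to one. An extra top filter with zero weights and bias $t_0$ supplies the constant $\sigma(t_0)$. Output weights $\pm1/\gamma$ then recover $h$. All norms are bounded in terms of $(\sigma,L,\eps)$.

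\paragraph{No condition on $s_1$.} Since $\max_\ell s_\ell\ge\Lambda^{1/L}$, for large $\Lambda$ there is a first layer $\ell$ with $s_\ell\ge C\log(2\Lambda)$. Run the construction on layers $\ell,\dots,L$, taking the $\xi_{J,b}$ to be standard basis vectors. These have unit $\ell_1$-norm, so they are admissible filters in any layer. The layers below $\ell$ are idle, with one filter for each coordinate of the patch. We obtain $D\ge c\,s_\ell\cdots s_L\ge c\Lambda/(C\log(2\Lambda))^{L-1}$.

\section{Proof of Corollary~\ref{cor:lower}}\label{app:cor}

We regard predictors as functions of $v$. Norms and inner products in this appendix refer to the uniform distribution on $\{0,1\}^D$, under which the functions $\psi_a:=1-2\chi_a$ form an orthonormal basis. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\E_a|\ip F{\psi_a}|\le2^{-D/2}\|F\|_2\qquad\text{for every function }F .
\end{equation}

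\paragraph{Part (a).} The space used by the method is independent of $a$, so we condition on it. Adding the constants gives a space $W$ of dimension $N'\le2N$ that contains $1-2\widehat f$. By Auerbach's lemma, $W$ has a basis $e_1,\dots,e_{N'}$ with $\|e_i\|_1=1$ in which each coefficient of any $F\in W$ is at most $\|F\|_1$ in absolute value.

Let $H:=\{v:\sum_i|e_i(v)|\le2^{D/3}\}$. Markov's inequality gives $\Pr(H)\ge1-N'2^{-D/3}$. Also $\|e_i\mathbf 1_H\|_2\le2^{D/6}$. If $F\in W$ and $\|F\|_1\le2$, then
\[
\|F-\psi_a\|_1\ge\E\big[\mathbf 1_H(1-F\psi_a)\big]\ge1-N'2^{-D/3}-2\sum_i|\ip{e_i\mathbf 1_H}{\psi_a}| .
\]
If $\|F\|_1>2$, then $\|F-\psi_a\|_1>1$, so the final bound holds for all $F\in W$. By~\eqref{eq:parseval}, its average over $a$ is at least $1-3N'2^{-D/3}$. Dividing by two proves the claim.

\paragraph{Part (b).} Write a query as $\varphi_0(x)+(1-2y)\varphi_1(x)$ with $|\varphi_1|\le1$. Its mean is $\E\varphi_0+\ip{\varphi_1}{\psi_a}$. Let the oracle answer $\E\varphi_0$ whenever this is valid.

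Fix the random bits, and consider the run in which every answer is $\E\varphi_0$. By Parseval's identity, each answer is invalid for at most $\tau^{-2}$ values of $a$. Hence the algorithm returns the same function $F$ for all but $T\tau^{-2}$ values of $a$. Clipping $F$ to $[0,1]$ does not increase its loss, which then equals $\frac12-\frac12\ip{1-2F}{\psi_a}$. Averaging over $a$ and using~\eqref{eq:parseval} completes the proof.

\paragraph{Part (c).} We may assume $T\le2^D$, since otherwise exhaustive search suffices. Given a source of strings in $\{0,1\}^D$, form an example as follows. Draw a uniform label $Y$. Take $v_1,\dots,v_U$ from the source if $Y=0$, and uniformly if $Y=1$. Put $X=(x(v_1),\dots,x(v_U))$. Each patch of $x(v)$ is a fixed vector or zero, according to the value of a fixed $\F_q$-linear function of $v$. So $X$ is computable by a circuit of size $\mathrm{poly}(S)$. Train the learner on such examples, and accept if it labels a fresh example correctly.

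If the source is uniform, then $Y$ is independent of $X$, and we accept with probability $1/2$.

If the source is LPN with secret $a$, put $a'=(a,1)$. The bits $\chi_{a'}(v_u)$ are independent given $Y$. They have mean $1/8$ if $Y=0$ and mean $1/2$ if $Y=1$. The network $f(X):=\frac1U\sum_uf_{a'}(x(v_u))$ lies in $\cF(1)$ and is within $1/16$ of their average. By Hoeffding's inequality, an example violates the separability condition for $f$ with probability at most $e^{-2U/256}=e^{-2D}$. Conditioning on no violation gives a separable distribution. It changes the joint law of the at most $T+1$ examples by at most $(T+1)e^{-2D}<1/20$ in total variation. We therefore accept with probability at least $3/4-1/20=1/2+1/5$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Here $m_\ell$ is as in Section~\ref{sec:upper}. By induction, responses and features of level $\ell$ are bounded in absolute value by $(3B)^\ell\le M$. The first lemma controls the effect of noise on pooling. A random variable $\zeta$ is \emph{$\nu$-sub-Gaussian} if $\E e^{\lambda\zeta}\le e^{\lambda^2\nu^2/2}$ for all real $\lambda$.

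\begin{lemma}\label{lem:noise}
Let $s=1+\min\{\beta,\log P\}$ and $0<\nu\le s^{-1/2}$. Fix $t\in\R^P$ and $e\ge0$. Let $t'$ be random with $|t'_p-t_p|\le e+|\zeta_p|$, where the $\zeta_p$ are $\nu$-sub-Gaussian and possibly dependent. Then $\E|\pool_\beta(t')-\pool_\beta(t)|\le e+2\nu\sqrt s$.
\end{lemma}

The second lemma provides the tilted laws. We identify a feature with the random choices that define it.

\begin{lemma}\label{lem:tilt}
Put $R:=\exp\big((B^2+L\log(2k+2))\,m_1\cdots m_L\big)$. For each top filter $j$ of a network in $\cF(B)$, there is a probability density $\rho_j$ relative to the law of a level-$L$ feature such that $\E\rho_j(\phi)^2\le R$ and
\[
\E\big[\rho_j(\phi)\,|\phi(x,u)-h^L_j(x,u)|\big]\le\frac{\eps}{2B}\qquad\text{for all }x,u .
\]
\end{lemma}

The proofs are in Appendices~\ref{app:noise} and~\ref{app:tilt}. Take $N:=\lceil16B^2M^2R/\eps^2\rceil$. Since $m_\ell\le2s_\ell/\delta^2$, this has the stated size. Given $f\in\cF(B)$, define
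\[
\bar\rho_j:=\frac1N\sum_{t=1}^N\rho_j(\phi_t),\qquad\omega_{j,t}:=\frac{\rho_j(\phi_t)}{N\max\{1,\bar\rho_j\}},\qquad A_{t,u}:=\sum_j\omega_{j,t}\alpha_{j,u}.
\]
As $\sum_t\omega_{j,t}\le1$, we have $\|A\|_1\le B$.

Fix $x$ and $u$. The average $\frac1N\sum_t\rho_j(\phi_t)\phi_t(x,u)$ has mean within $\eps/(2B)$ of $h^L_j(x,u)$, and standard deviation at most $M\sqrt{R/N}$. It differs from $\sum_t\omega_{j,t}\phi_t(x,u)$ by at most $M|\bar\rho_j-1|$, whose expectation is also at most $M\sqrt{R/N}$. Consequently, for every $x$,
\[
\E\,|\tr(Z(x)A)-f(x)|\le\eps/2+2BM\sqrt{R/N}\le\eps .
\]

Now condition on the features. Algorithm~1 minimizes the empirical risk over an $\ell_1$-ball of radius $B$, with $NU$ features bounded by $M$. The Rademacher bound for this class~\cite[Theorem~26.3, Lemmas~26.9 and~26.11]{SSBD} shows that its expected risk exceeds that of any fixed feasible matrix by at most $2BM\sqrt{2\log(2NU)/n}$. Apply this to $A$, average over the features, and take the infimum over $f$.\qed

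\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

If $\beta\ge\log P$, we use that pooling is $1$-Lipschitz in the maximum norm, together with $\E\max_p|\zeta_p|\le\nu\sqrt{2\log(2P)}\le2\nu\sqrt s$.

Otherwise $\beta\le s$. Let $\pi_p\propto e^{\beta t_p}$ be a probability vector, and put $\Delta=t'-t$. Then
\[
\pool_\beta(t')-\pool_\beta(t)=\frac1\beta\log\sum_p\pi_pe^{\beta\Delta_p},
\]
which is read as $\sum_p\pi_p\Delta_p$ when $\beta=0$. For fixed $\pi$, the right side is nondecreasing in $\beta$, and in particular is at least $\sum_p\pi_p\Delta_p$. Its absolute value is therefore at most $e+\lambda^{-1}\log\sum_p\pi_pe^{\lambda|\zeta_p|}$ for any positive $\lambda\ge\beta$. By Jensen's inequality, the expectation of this bound is at most $e+(\log2)/\lambda+\lambda\nu^2/2$. Choosing $\lambda=\sqrt s/\nu\ge s$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

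For each filter of layer $\ell$, we construct a law on level-$\ell$ features. Let $R_\ell\ge1$ bound the second moment of its density, and let $e_\ell$ bound its mean absolute error at every $(x,u)$.

For a first-layer filter $(w,b)$, use $\mathcal N((w,b),I/m_1)$. The density has second moment $\exp(m_1(\|w\|_2^2+b^2))$, so we may take $\log R_1=B^2m_1$. The noise in each argument of $\sigma$ is a centered Gaussian with variance at most $2/m_1\le M^2/m_1$. Clipping does not increase the error. Since $M\delta\le1$, Lemma~\ref{lem:noise} applies with $\nu=M/\sqrt{m_1}$, and we may take $e_1=2M\delta$.

For a filter $(w,b)$ of layer $\ell\ge2$, let $w_{j,i}$ be its weight on lower filter $j$ at offset $i\in[k]$. Draw the $m_\ell$ terms independently from the following mixture.
\begin{itemize}
\item With probability $|w_{j,i}|/B$, choose index $i$, the sign of $w_{j,i}$, and a feature from the law of filter~$j$.
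\item With probability $|b|/B$, choose the constant $\mathrm{sign}(b)$.
\item Split the remaining probability equally between the constants $+1$ and $-1$.
\end{itemize}
Each component has a density with second moment at most $(2k+2)R_{\ell-1}$. By convexity, so does the mixture. By independence, we may take
\[
\log R_\ell=m_\ell\big(\log R_{\ell-1}+\log(2k+2)\big),
\]
and this recursion gives $R_L\le R$.

The mean of $\frac B{m_\ell}\sum_t\psi_t(x,p)$ is within $Be_{\ell-1}$ of $\ip w{z^\ell_p(x)}+b$. By Hoeffding's lemma, its deviation from the mean is $(M/\sqrt{m_\ell})$-sub-Gaussian. As $\sigma$ is $1$-Lipschitz, Lemma~\ref{lem:noise} allows $e_\ell=Be_{\ell-1}+2M\delta$. Hence $e_L\le2LB^{L-1}M\delta=\eps/(2B)$.\qed

\end{document}
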